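# The Price of Polynomial Time for $k$-means Under a Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Agrawal and Jaiswal observed that the $k$-means cost of real datasets decays like $k^{-\varepsilon}$, with a *quantization exponent* $\varepsilon$ between $0.05$ and $0.27$. They used this to accelerate an $O(\log k)$-approximate seeding. We ask how well $k$-means can be approximated when this scaling law is all that is known about the data. The answer is $(1+\varepsilon)^{1+\varepsilon}$, up to an error exponentially small in $1/\varepsilon$. Greedy seeding comes arbitrarily close to this ratio in every dimension. Any ratio below $(1+\varepsilon)^{1+\varepsilon}(1-2^{1-1/\varepsilon})$ is NP-hard, even when the whole log–log cost curve is arbitrarily close to a straight line. At $\varepsilon=0.1$ the threshold lies between $1.1095$ and $1.1106$. We also determine the exact threshold for every convex cost profile that falls by a factor of two, by a reverse water-filling formula. Finally, we give an almost linear time seeding with ratio $2+O(\varepsilon\log(1/\varepsilon))$.

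## 1. Introduction

Given a multiset $\mathcal X$ of $n$ points in $\mathbb R^D$, the $k$-means problem asks for a set $C$ of $k$ centers minimizing
$$\operatorname{cost}(\mathcal X,C)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2 .$$
We write $\operatorname{opt}_k$ for the minimum. The worst-case approximability of the problem is far from settled. The best published algorithms have ratios above $3$ [2, 9], while the published NP-hardness factor is $1.06$ [10].

**Beyond worst case analysis.** The classical explanation for the ease of practical instances is an *elbow* in the curve $j\mapsto\operatorname{opt}_j$. If the cost drops by a constant factor from $k-1$ to $k$ centers, there is an approximation scheme [5, 22].

Shah, Agrawal and Jaiswal [23] point to a very different shape. If the data come from a $d$-dimensional manifold, quantization theory [16, 24] predicts that $\operatorname{opt}_j$ is proportional to $j^{-\varepsilon}$ with $\varepsilon=2/d$. On twelve image, text and tabular datasets, their measured curves fit such a law with $R^2>0.98$. They use the law to bound a running time, but their approximation guarantee remains logarithmic in $k$.

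> **Motivating Questions**
> 1. *Does the scaling law itself make near-optimal clusterings easy to find?*
> 2. *What is the best ratio that polynomial time can achieve, as a function of $\varepsilon$?*

**Contributions.**

1. We determine the approximability of $k$-means under the scaling law, up to an error $O(2^{-1/\varepsilon})$.
2. We determine it exactly for a whole family of cost profiles.
3. We give an almost linear time seeding whose ratio tends to $2$ as $\varepsilon\to0$.

### 1.1 Our Contributions

**Definition 1 (Scaling law).** An instance $(\mathcal X,k)$ obeys the *scaling law* with exponent $\varepsilon$ and slack $\lambda\ge1$ if
$$\operatorname{opt}_j\le\lambda\,(k/j)^{\varepsilon}\operatorname{opt}_k\qquad(1\le j\le k).$$
It obeys the *two-sided* law if also $\operatorname{opt}_j\ge\lambda^{-1}(k/j)^\varepsilon\operatorname{opt}_k$ for these $j$.

Our algorithms need only the first inequality, and our hard instances satisfy both. Define
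$$\alpha(\varepsilon)=(1+\varepsilon)^{1+\varepsilon},\qquad \underline\alpha(\varepsilon)=\alpha(\varepsilon)\bigl(1-\kappa_\varepsilon2^{-1/\varepsilon}\bigr),$$
where $\kappa_\varepsilon=(1+\varepsilon)\bigl(\ln2+\varepsilon-\varepsilon\ln(1+\varepsilon)\bigr)$. On $(0,1]$, $\kappa_\varepsilon$ increases from $\ln2$ to $2$.

We call a ratio *NP-hard* on a class of instances if a polynomial time algorithm that finds solutions within that ratio on the class would imply $\mathsf P=\mathsf{NP}$.

**Theorem 2 (Main Theorem).** *Fix a rational $\varepsilon\in(0,1]$.*

1. *For each fixed integer $m\ge1$, greedy seeding runs in time $O(kn^{m+1}D)$. Under the scaling law with slack $\lambda$, it returns $k$ centers of cost at most $(1+1/m)\,\lambda\,\alpha(\varepsilon)\operatorname{opt}_k$.*
2. *For every $\lambda>1$, every ratio below $\underline\alpha(\varepsilon)$ is NP-hard on instances obeying the two-sided law with slack $\lambda$.*

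As $\lambda\to1$, the threshold is confined to the following intervals.

| $\varepsilon$ | $0.05$ | $0.10$ | $0.15$ | $0.20$ | $0.25$ |
|---|---|---|---|---|---|
| NP-hard | $1.0525$ | $1.1095$ | $1.1634$ | $1.2045$ | $1.2300$ |
| Achievable | $1.0526$ | $1.1106$ | $1.1744$ | $1.2446$ | $1.3218$ |

The power law is one case of a general phenomenon.

**Definition 3 (Profile).** Let $g:[0,1]\to(0,\infty)$ be continuous and non-increasing, with $\int_0^1g=1$. Its *profile* is the convex function $\varphi(s)=1+\int_s^1g$. An instance has profile $\varphi$ *up to $\eta$* if
$$\bigl|\operatorname{opt}_j/\operatorname{opt}_k-\varphi(j/k)\bigr|\le\eta\qquad(\eta k\le j\le k).$$
For $\theta>0$ put
$$H(\theta)=1+\int_0^1\min(g,\theta)=\min_{s\in[0,1]}\bigl(\varphi(s)+\theta s\bigr),\qquad K(\theta)=\int_0^1\ln_+\frac g\theta ,$$
where $\ln_+=\max(\ln,0)$. Let $\theta^*$ solve $K(\theta^*)=1$, and set $W(\varphi)=H(\theta^*)$.

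The pair $(H,K)$ has the form of reverse water-filling for a Gaussian source. The marginal gains $g$ take the place of the eigenvalues.

**Theorem 4 (Exact threshold for every profile).** *Fix a profile $\varphi$ and $\delta>0$, and consider instances with profile $\varphi$ up to $\eta$.*

1. *If $\eta$ is small enough, ratio $W(\varphi)+\delta$ is achievable in polynomial time.*
2. *For every $\eta>0$, ratio $W(\varphi)-\delta$ is NP-hard.*

Our last result concerns speed. Here $\widetilde O$ hides logarithms of $n$ and of the aspect ratio, and factors depending on the fixed parameters.

**Theorem 5 (Fast seeding).** *Fix $\rho,\delta\in(0,1/2]$. There is a randomized algorithm with running time $\widetilde O(nD+k^{1+\rho}D)$ whose preprocessing succeeds with constant probability. Given success, and under the scaling law, its $k$ centers satisfy*
$$\mathbf E[\operatorname{cost}(\mathcal X,C)]\le\lambda\,(2+O(\delta))\bigl(O(\rho^{-2}\delta^{-4})\bigr)^{\varepsilon}\operatorname{opt}_k .$$

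For $\rho=\delta=\varepsilon\le1/2$, the ratio is $\lambda\bigl(2+O(\varepsilon\log(1/\varepsilon))\bigr)$.

### 1.2 Comparison with prior work

**Bi-criteria algorithms.** Makarychev, Makarychev, Sviridenko and Ward [21] and Hsu and Telgarsky [17] reach cost $(1+\delta)\operatorname{opt}_j$ with $O(j\log(1/\delta))$ centers. Used at the best single $j$, this gives ratio $1+O(\varepsilon\log\log(1/\varepsilon))$ under the scaling law. Our greedy algorithm and its one-step inequality are those of [17]. Our analysis lets the benchmark $j$ change at every step. The main work of this paper is to show that no polynomial time algorithm can do noticeably better.

**Covering problems.** We start from Feige's hardness of maximum coverage [13]. Combining coverage instances at many scales follows Feige, Lovász and Tetali [14], whose tight ratio for min-sum set cover is $4=\alpha(1)$. The same expression governs the $\ell_p$ version of that problem [7].

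**Euclidean hardness.** Cohen-Addad, Karthik and Lee [10] showed that set systems of Johnson type embed well in Euclidean space, and they conjectured that such systems are hard to cover. Under that hypothesis they obtain the ratio $1+1/e$, which is $W(\varphi)$ for constant $g$. We use a weighted, partite form of their embedding. We need hardness at many scales simultaneously, and we prove it without their hypothesis. That step is assembled from three known tools:

- the discrepancy bound of Babai, Nisan and Szegedy [6];
- its use in secret sharing by Kumar, Meka and Sahai [20];
- the transference arguments of Green and Tao [15] and of Conlon, Fox and Zhao [11].

**Fast seeding.** Theorem 5 post-processes the almost linear time algorithm of Jiang, Jin, Lou and Lu [19]. Its sampling argument is in the style of Aggarwal, Deshpande and Kannan [1]. The table summarizes the comparison, with $\lambda$ close to $1$.

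| Approach | Assumption | Time | Ratio |
|---|---|---|---|
| $k$-means++ [4] | none | $O(nkD)$ | $O(\log k)$ |
| Qkmeans [23] | manifold | $O(nD)+\widetilde O(k^{1+\varepsilon+\rho})$ | $O(\rho^{-2}\log k)$ |
| Local search [19] | none | $\widetilde O(nD+k^{1+\rho})$ | $O(1/\rho)$ |
| Bi-criteria [17, 21] | scaling law | polynomial | $1+O(\varepsilon\log\log\frac1\varepsilon)$ |
| Theorem 2 | scaling law | polynomial | $(1+\varepsilon)^{1+\varepsilon}+\delta$ |
| Theorem 5 | scaling law | $\widetilde O(nD+k^{1+\varepsilon}D)$ | $2+O(\varepsilon\log\frac1\varepsilon)$ |

## 2. Seeding Algorithm

> **Algorithm 1: Greedy$(\mathcal X,k,m)$**
> 1. Let the *candidates* be the means of all $m$-tuples of points of $\mathcal X$, with repetition allowed.
> 2. Let $C_1$ consist of the mean of $\mathcal X$.
> 3. For $t=1,\dots,k-1$, obtain $C_{t+1}$ by adding to $C_t$ the candidate that lowers the cost most.
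> 4. Return $C_k$.

Write $\Phi_t=\operatorname{cost}(\mathcal X,C_t)$. The next lemma holds for a greedy step from any nonempty set of centers.

**Lemma 6 (One step [17]).** *For all $t,j\ge1$, $\ \Phi_t\le(1+1/m)\operatorname{opt}_j+j(\Phi_t-\Phi_{t+1})$.*

*Proof.* Let $S$ be a cluster of an optimal $j$-clustering. The mean of $m$ independent uniform points of $S$ has expected cost $(1+1/m)\operatorname{opt}_1(S)$ on $S$ [18]. Some candidate does at least as well, so
$$\Phi_t-\Phi_{t+1}\ge\operatorname{cost}(S,C_t)-(1+1/m)\operatorname{opt}_1(S).$$
Sum over the clusters. ∎

**Proof of Theorem 2(1).** Put $b=(1+1/m)\lambda k^\varepsilon\operatorname{opt}_k$ and $\alpha=\alpha(\varepsilon)$. We show by induction that $\Phi_t\le\alpha bt^{-\varepsilon}$ for $t\le k$. For $t=1$ we have $\Phi_1=\operatorname{opt}_1\le b$.

For each integer $j\in[1,k]$, Lemma 6 gives $\Phi_{t+1}\le(1-1/j)\Phi_t+bj^{-1-\varepsilon}$. Let $\Delta=t^{-\varepsilon}-(t+1)^{-\varepsilon}$. It suffices to find such a $j$ with
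$$f(j):=\alpha t^{-\varepsilon}-\alpha j\Delta-j^{-\varepsilon}\ge0 .$$
The function $f$ is concave on $(0,\infty)$, and
$$f\Bigl(\frac y{1+\varepsilon}\Bigr)=\frac{\alpha}{1+\varepsilon}\Bigl[(1+\varepsilon)t^{-\varepsilon}-y\Delta-y^{-\varepsilon}\Bigr].$$
At $y=t$ the bracket equals $\varepsilon t^{-\varepsilon}-t\Delta\ge0$. At $y=t+1+\varepsilon$ it is at least $(t+\varepsilon)(t+1)^{-\varepsilon}-t^{1-\varepsilon}$, which is nonnegative because $(1+1/t)^\varepsilon\le1+\varepsilon/t$.

Thus $f\ge0$ on $[\frac t{1+\varepsilon},\frac t{1+\varepsilon}+1]$, and we take $j=\lceil t/(1+\varepsilon)\rceil$. For the running time, each round evaluates $n^m$ candidates in time $O(nD)$ each. ∎

**Remark 7 (A certificate).** Run one more step, and let $\hat\varepsilon=k(\Phi_k-\Phi_{k+1})/\Phi_k$ be the observed log–log slope. Lemma 6 with $j=t=k$ gives $(1-\hat\varepsilon)\Phi_k\le(1+1/m)\operatorname{opt}_k$. A small observed slope therefore certifies the output on any dataset.

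**Remark 8 (Near-linear time in $n$).** A strong $\delta$-coreset is a weighted set that preserves the cost of every set of at most $k$ centers within $1\pm\delta$. One of size $\widetilde O(k)$ can be computed in time $\widetilde O(nD)$, with constant success probability [12]. It inherits the scaling law with slack $\lambda(1+O(\delta))$, and the proof above applies to weighted points. The running time becomes $\widetilde O(nD+k^{m+2}D)$.

## 3. Hardness

Both lower bounds come from one reduction. Throughout, $o(1)$ refers to the size of the input formula tending to infinity, with all other parameters fixed.

**Proposition 9.** *Fix a profile $\varphi$ and $\eta>0$. There are a constant $z$ and a polynomial time reduction from 3SAT with the following properties. It outputs $N$ points of squared norm at most $2z$, and positive integers $k$ and $t_1=o(k)$. The values $v_t=\operatorname{opt}_t/N$ satisfy:*

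1. *Always, $v_t\ge\varphi(\min(t/k,1))-\eta$ for $t\le2k$.*
2. *If the formula is satisfiable, then $v_t\le\varphi(t/k)+\eta$ for $t_1\le t\le k$.*
3. *If it is unsatisfiable, then $v_t\ge H(\theta)+\theta K(\theta)-\theta t/k-\eta$ for $t\le2k$ and all $\theta>0$.*

The proof, given in Appendix B, has three steps.

- *Step 1.* We build a covering problem with many levels. Level $s$ has about $sk$ blocks in a perfect cover and serves a covered element at cost $\varphi(s)$. In an unsatisfiable instance, blocks cover no better than independent random sets would.
- *Step 2.* We turn the blocks into axis-parallel lines in a product $Y^z$, without making the covering problem easier.
- *Step 3.* We embed $Y^z$ in Euclidean space. A line of level $s$ costs about $\varphi(s)$ per point, and pairs of points on no common line contribute at least $2$.

The construction realizes the part of the cost curve between $\operatorname{opt}_k$ and $2\operatorname{opt}_k$. For a power law this is the range $j\ge2^{-1/\varepsilon}k$. We supply the rest of the curve with outliers, which causes the error term in Theorem 2.

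## 4. Conclusion, Limitations, Future Directions

Under a scaling law, the quantization exponent determines the approximability of $k$-means almost exactly, and greedy seeding is essentially optimal.

The gap between $\underline\alpha$ and $\alpha$ becomes substantial beyond $\varepsilon\approx1/4$. Approaching $\alpha$ with Algorithm 1 requires a polynomial of high degree. The curves in [23] were measured with heuristics, so they are evidence for Definition 1 and do not prove it. Our hard instances have the cost curve predicted for a manifold, but they are not samples from a fixed manifold.

The lower bound shows that further progress must use more than the cost curve. It would be valuable to find another measurable property of real data that allows a better ratio.

## References

1. A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX 2009.
2. A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654.
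3. A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.
4. D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.
5. P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS 2010.
6. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
7. N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. SODA 2021.
8. R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
9. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-clustering via iterative randomized rounding. arXiv:2604.06046.
10. V. Cohen-Addad, Karthik C. S., E. Lee. Johnson Coverage Hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. SODA 2022.
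11. D. Conlon, J. Fox, Y. Zhao. A relative Szemerédi theorem. GAFA, 2015.
12. A. Draganov, D. Saulpic, C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936.
13. U. Feige. A threshold of $\ln n$ for approximating set cover. JACM, 1998.
14. U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. Algorithmica, 2004.
15. B. Green, T. Tao. The primes contain arbitrarily long arithmetic progressions. Ann. Math., 2008.
16. P. Gruber. Optimum quantization and its applications. Adv. Math., 2004.
17. D. Hsu, M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv:1607.06203.
18. M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
19. S. H.-C. Jiang, Y. Jin, J. Lou, P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513.
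20. A. Kumar, R. Meka, A. Sahai. Leakage-resilient secret sharing against colluding parties. FOCS 2019.
21. K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. arXiv:1507.04227.
22. R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. FOCS 2006.
23. P. Shah, S. Agrawal, R. Jaiswal. Fast $k$-means seeding under the manifold hypothesis. arXiv:2602.01104.
24. P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Theory, 1982.

# Appendix

Appendix A proves the remaining algorithmic statements. Appendix B proves Proposition 9 and then the two lower bounds.

## A. Theoretical Analysis of the Seeding Algorithms

### A.1 Greedy seeding on a general profile

**Proof of Theorem 4(1).** Normalize $\operatorname{opt}_k=1$. If $k<1/\eta$, try all $k$-tuples of candidates, which gives ratio $1+1/m$. Otherwise start from a constant-factor approximation with $j_1=\lceil\eta k\rceil$ centers, whose cost is $O(1)$, and take $k-j_1$ greedy steps.

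Put $\theta_t=k(\Phi_t-\Phi_{t+1})$, and call step $t$ *ordinary* if $\theta_t\le\eta^{-1/2}$. Only $O(\sqrt\eta\,k)$ steps are not ordinary.

For an ordinary step, let $s$ attain the minimum defining $H(\theta_t)$. Apply Lemma 6 with $j=\max(j_1,\lceil sk\rceil)$. Since $s\le j/k\le s+2\eta$,
$$\Phi_t\le H(\theta_t)+\eta',\qquad\eta'=3/m+3\sqrt\eta .$$

The function $H$ increases strictly from $1$ to $2$ on $(0,g(0)]$ and is constant afterwards. Fix $\theta_1\in(\theta^*,g(0))$ with $H(\theta_1)\le W(\varphi)+\delta/2$, and take $\eta'\le\delta/2$.

Suppose that $\Phi_k>H(\theta_1)+\eta'$. For ordinary steps, the intervals $[\Phi_{t+1}-\eta',\Phi_t-\eta']$ lie in $[H(\theta_1),2]$ and have disjoint interiors. Such an interval has length $\theta_t/k$, and $H^{-1}\le\theta_t$ on it. Since $H'(\theta)$ is the measure of $\{g>\theta\}$ for almost every $\theta$, the number of ordinary steps is at most
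$$k\int_{H(\theta_1)}^2\frac{dv}{H^{-1}(v)}=k\int_{\theta_1}^{g(0)}\frac{H'(\theta)}\theta\,d\theta=kK(\theta_1).$$
But $K(\theta_1)<1$ does not depend on $\eta$, while $(1-O(\sqrt\eta))k$ steps are ordinary. This is a contradiction for small $\eta$. ∎

### A.2 Fast seeding

**Lemma 10.** *Assign each point $x$ to a center $a(x)\in A$, and let $\Phi=\sum_x\|x-a(x)\|^2>0$. Add to $A$ a set of $s$ independent points, each drawn with probability $\|x-a(x)\|^2/\Phi$. For all $j\ge1$ and $\delta\in(0,1]$, the resulting expected cost is at most*
$$(2+8\delta)\operatorname{opt}_j+\frac{7j\Phi}{\delta^3s}.$$

*Proof.* Let $S$ be an optimal cluster with mean $\mu$ and cost $|S|\sigma^2$, and let $R$ be the distance from $\mu$ to $A$. A center $c$ costs $|S|(\sigma^2+\|c-\mu\|^2)$ on $S$. So if $R\le(1+2\delta)\sigma$, then $S$ already costs at most $(2+8\delta)|S|\sigma^2$.

Otherwise let $S'$ consist of the points of $S$ within $(1+\delta)\sigma$ of $\mu$. Markov's inequality gives $|S'|\ge\delta|S|/2$. Each $x\in S'$ satisfies $\|x-a(x)\|\ge R-(1+\delta)\sigma\ge\delta R/3$. Hence a draw lands in $S'$ with probability at least $\delta^3|S|R^2/(18\Phi)$.

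If some draw lands in $S'$, then $S$ costs at most $(2+8\delta)|S|\sigma^2$. The expected extra cost from missing $S'$ is at most
$$|S|R^2\exp\Bigl(-\frac{s\delta^3|S|R^2}{18\Phi}\Bigr)\le\frac{18\Phi}{e\delta^3s}.$$
Sum over the clusters. The same proof applies to weighted points. ∎

**Proof of Theorem 5.** For any $j\le k$, we can compute an $O(1/\rho)$-approximate set $A$ of $j$ centers in time $\widetilde O(nD+k^{1+\rho})$ [19]. Pass to the coreset of Remark 8. Locality-sensitive hashing [3] assigns its points to $A$ in time $\widetilde O(k^{1+\rho}D)$, losing a factor $O(1/\rho)$ in squared distance. Thus $\Phi\le\gamma\operatorname{opt}_j$ on the coreset, for a known $\gamma=O(\rho^{-2})$ with $\gamma\ge1$.

Take $j=\lfloor\delta^4k/(2\gamma)\rfloor$ and $s=k-j\ge k/2$. If $j\ge1$, Lemma 10 gives expected cost at most $(2+15\delta)\operatorname{opt}_j$, and $k/j\le4\gamma/\delta^4$. The scaling law gives the claim. If $j=0$, then $k<2\gamma/\delta^4$, and the mean of $\mathcal X$ alone satisfies the bound. ∎

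## B. Theoretical Analysis of the Reduction

Finite sets carry the uniform probability measure $\mu$. Irrational coordinates can be rounded with a negligible effect on all costs, so we ignore rounding. Given $\varphi$ and $\eta$, fix an integer $L\ge g(0)/\eta$ and put $\xi=\eta/(3L)$.

### B.1 A covering problem

We use label cover in the following form, which follows from the PCP theorem and parallel repetition [8, 13]. An instance is a biregular bipartite graph on $V\cup V'$, with a surjection $\pi_{vw}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$. For each $\sigma>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\sigma$ fraction of the edges. The degrees and alphabet sizes depend only on $\sigma$.

**Lemma 11 (after Feige [13]).** *There are a constant $z_0\ge3$ and a polynomial time reduction from 3SAT that outputs a set $U_0$, an integer $k_0$, and $z_0$ partitions of $U_0$. Their parts, called blocks, satisfy:*

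1. *Every block has measure at most $1/k_0$.*
2. *If the formula is satisfiable, some $k_0$ blocks cover $U_0$.*
3. *Otherwise, any $t$ blocks leave measure at least $e^{-t/k_0}-\xi$ uncovered.*

*Proof.* Let $U_0$ consist of the tuples $(w,v_1,\dots,v_q,f)$, where $w\in V'$, each $v_i$ is a neighbor of $w$, and $f:\Sigma'\to[q]$. Put $k_0=|V|$. For $v\in V$ and $a\in\Sigma$, let $F_{v,a}$ contain the tuples for which some $i$ has $v_i=v$ and $f(\pi_{vw}(a))=i$.

A union bound gives $\mu(F_{v,a})\le1/k_0$. The sets given by a satisfying labeling cover $U_0$: take $i$ to be the value of $f$ at the label of $w$.

For soundness, choose $t$ sets and let $\Gamma_v$ be the list of labels chosen at $v$. The average list size is $x=t/k_0$, and we may assume $x\le\ln(1/\xi)$. Fix $w,v_1,\dots,v_q$. If the lists $\pi_{v_iw}(\Gamma_{v_i})$ are pairwise disjoint, a random $f$ leaves the tuple uncovered with probability at least $(1-1/q)^{\sum_i|\Gamma_{v_i}|}$. By Jensen's inequality, this expression has mean at least $(1-1/q)^{qx}$.

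For any $B$, the probability that some list has size above $B$ is at most $qx/B$. For fixed $i\ne i'$, the probability that both lists have size at most $B$ and their projections meet is at most $B^2\sigma$. To see this, label each $v$ randomly from its list, and label each $w$ by projecting an independent random label from the list of a random neighbor.

The uncovered measure is therefore at least
$$(1-1/q)^{qx}-qx/B-q^2B^2\sigma .$$
Choosing $q$, then $B$, then $\sigma$ makes this at least $e^{-x}-\xi$.

Each set meets a bounded number of others. So the sets can be split into a constant number $z_0\ge3$ of families of pairwise disjoint sets. Complete each family to a partition with singletons. By surjectivity every element lies in some $F_{v,a}$, so the singletons preserve properties 1 and 3. ∎

### B.2 Many levels

Let $U=\prod_{l=1}^L([l]\times U_0)$. For each *level* $l$, each partition of $U_0$ induces a partition of $U$. Its blocks are the sets $\{u:u_l\in\{a\}\times F\}$, where $a\in[l]$ and $F$ is a block of the original partition.

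This gives $z=Lz_0$ partitions, which we call *directions*. Write $F_i(u)$ for the block of direction $i$ that contains $u$. If direction $i$ has level $l$, put $c_i=\varphi(l/L)\in[1,2]$. Its blocks have measure at most $1/(lk_0)$.

For $b\in\{0,1\}^z$, let $\psi(b)=\min(\{2\}\cup\{c_i:b_i=1\})$. Given $\theta>0$, put $p=\theta/(Lk_0)$ and define
$$\operatorname{FL}(\theta)=\min_{x_F\in\{0,1\}}\Bigl\{\mathbf E_u\,\psi\bigl(x_{F_1(u)},\dots,x_{F_z(u)}\bigr)+p\sum_Fx_F\Bigr\}.$$
This is a facility location problem in which opening a block costs $p$.

**Lemma 12.** *Always $\operatorname{FL}(\theta)\ge H(\theta)$. If the formula is unsatisfiable, then $\operatorname{FL}(\theta)\ge H(\theta)+\theta K(\theta)-\eta/3$.*

*Proof.* Spread the price of each open block uniformly over its elements. An element served at level $l$ then pays at least $\varphi(l/L)+\theta l/L$. An unserved element pays $\varphi(0)$. Both amounts are at least $H(\theta)$.

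In the unsatisfiable case, suppose that $n_l$ blocks of level $l$ are open. By Lemma 11 and convexity, they miss measure at least $e^{-n_l/(lk_0)}-\xi$. Different levels depend on independent coordinates of $u$. So the open blocks of all levels $l'\ge l$ together miss measure at least $e^{-\Lambda_l}-L\xi$, where
$$\Lambda_l=\sum_{l'\ge l}\frac{n_{l'}}{l'k_0}.$$
Note that $\sum_l\Lambda_l=\sum_ln_l/k_0$. Writing $\Lambda(s)=\Lambda_{\lceil sL\rceil}$, the objective is at least
$$1+\sum_{l=1}^L\Bigl[\bigl(\varphi(\tfrac{l-1}L)-\varphi(\tfrac lL)\bigr)e^{-\Lambda_l}+\frac{\theta\Lambda_l}L\Bigr]-L\xi=1+\int_0^1\bigl(ge^{-\Lambda}+\theta\Lambda\bigr)-\frac\eta3 .$$
Finally, $\min_{\Lambda\ge0}(ge^{-\Lambda}+\theta\Lambda)=\min(g,\theta)+\theta\ln_+(g/\theta)$. ∎

### B.3 Turning blocks into lines

Put $T=\lceil(6z/\eta)^2\rceil$ and $r=2^z(2zT+2)$. Both are constants. Let $Q$ be the least prime that is at least $\max(|U|,z^2)$. In each direction, give the blocks distinct labels $\operatorname{lab}(F)\in\mathbb F_Q$.

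Let $Y=\mathbb F_Q^r\times\mathbb F_Q^z$. For $y\in Y^z$ with $y_j=(a_j,b_j)$, define
$$R_i(y)=\sum_{h=1}^r\prod_{j\ne i}a_{j,h}+\sum_{j\ne i}b_{j,i}.$$
For a block $F$ of direction $i$, put
$$\nu_F(y)=Q\cdot\mathbf 1[R_i(y)=\operatorname{lab}(F)].$$
Neither $R_i$ nor $\nu_F$ depends on $y_i$.

If $y_i$ is uniform and the other coordinates are fixed, then $(R_j)_{j\ne i}$ is uniform, because of the terms $b_{i,j}$. Hence, for every $u$ and every $I\subseteq[z]\setminus\{i\}$,
$$\mathbf E_{y_i}\prod_{j\in I}\nu_{F_j(u)}=1.\tag{1}$$

The *lifted universe* is
$$\Omega=\{(u,y)\in U\times Y^z:\ R_i(y)=\operatorname{lab}(F_i(u))\text{ for all }i\}.$$
By (1), it has $N=|U||Y|^z/Q^z$ elements, which is polynomially many. Its uniform measure has density $\prod_i\nu_{F_i(u)}(y)$ on $U\times Y^z$.

A *line* of direction $i$ is a subset of $Y^z$ obtained by fixing all coordinates except $y_i$. It *belongs to* the block $F$ of that direction if $R_i=\operatorname{lab}(F)$ on it. Exactly $M=|Y|^{z-1}/Q$ lines belong to each block. We set
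$$k=Lk_0M,\qquad t_1=|Y|^{z-2}=o(k).$$

Fix a direction $i$, and consider functions of $(y_j)_{j\ne i}$. A *cylinder product* is a function $\prod_{j\ne i}h_j$, where $|h_j|\le1$ and $h_j$ does not depend on $y_j$. Let $\|f\|_*$ be the infimum of the total absolute weight in a representation of $f$ as a linear combination of cylinder products. Cylinder products are closed under multiplication, so $\|ff'\|_*\le\|f\|_*\|f'\|_*$.

**Lemma 13 (Discrepancy, after [6]).** *For a block $F$ of direction $i$, $\ |\mathbf E[(\nu_F-1)f]|\le Q^{1-r/2^z}\|f\|_*$.*

*Proof.* It suffices to treat a cylinder product $f$. We have $\nu_F-1=\sum_\chi\chi(R_i-\operatorname{lab}(F))$, summed over the nontrivial additive characters of $\mathbb F_Q$.

Apply the Cauchy–Schwarz inequality once in each of the $z-1$ variables. This removes the factors $h_j$ and replaces $R_i$ by its mixed difference in all these variables. The linear terms of $R_i$ cancel because $z-1\ge2$. We obtain
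$$\bigl|\mathbf E[\chi(R_i)f]\bigr|^{2^{z-1}}\le\mathbf E\,\chi\Bigl(\sum_{h=1}^r\prod_{j\ne i}(a_{j,h}-a'_{j,h})\Bigr).$$
The right side is the $r$-th power of the probability that a product of $z-2$ uniform field elements vanishes. It is at most $(z/Q)^r\le Q^{-r/2}$. Take roots and sum over $\chi$. ∎

For a set $\mathcal B$ of lines, let $\psi_{\mathcal B}(y)$ be the least $c_i$ over the lines of $\mathcal B$ through $y$, or $2$ if there is none.

**Lemma 14 (Lines cover no better than blocks).** *For every set $\mathcal B$ of lines and every $\theta>0$,*
$$\mathbf E_{(u,y)\in\Omega}\,\psi_{\mathcal B}(y)+\frac{\theta|\mathcal B|}k\ge\operatorname{FL}(\theta)-\frac\eta6-\frac{2z}Q .$$

*Proof.* A *strategy* assigns to each block $F$ a function $x_F:Y^z\to\{0,1\}$ that does not depend on $y_{\operatorname{dir}(F)}$. For $0\le i\le z$, define
$$\mathcal L_i(x)=\mathbf E_{u,y}\Bigl[\psi\bigl(x_{F_1(u)},\dots,x_{F_z(u)}\bigr)\prod_{j>i}\nu_{F_j(u)}\Bigr]+p\sum_{\operatorname{dir}(F)\le i}\mathbf E[x_F]+p\sum_{\operatorname{dir}(F)>i}\mathbf E[\nu_Fx_F],$$
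where $(u,y)$ is uniform on $U\times Y^z$.

Let $x_F(y)$ indicate that $\mathcal B$ contains the line through $y$ in the direction of $F$. Since $p/M=\theta/k$, the left side of the lemma is at least $\mathcal L_0(x)$.

For any strategy $x$, the value $\mathcal L_z(x)$ is an average over $y$ of values of the facility location objective. So $\mathcal L_z(x)\ge\operatorname{FL}(\theta)$.

It therefore suffices to show that every strategy $x$ can be changed to a strategy $x'$ with
$$\mathcal L_i(x')\le\mathcal L_{i-1}(x)+T^{-1/2}+2/Q.\tag{2}$$

For a block $F$ of direction $i$ and $b\in\{0,1\}$, define
$$A_F^b=\mathbf E_{u\in F}\,\mathbf E_{y_i}\Bigl[\psi\bigl(x_{F_1(u)},\dots,b,\dots,x_{F_z(u)}\bigr)\prod_{j>i}\nu_{F_j(u)}\Bigr],$$
with $b$ in position $i$. Put $G_F=A_F^0-A_F^1$. These are functions of $(y_j)_{j\ne i}$. Since $\psi$ is non-increasing with values in $[1,2]$, equation (1) gives $0\le G_F\le1$.

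Expand $\psi$ over the $2^{z-1}$ values of its other arguments. For fixed $u$ and $y_i$, each term is a multiple of a cylinder product, because $x_{F_j(u)}$ and $\nu_{F_j(u)}$ do not depend on $y_j$. It follows that
$$\|A_F^1\|_*,\ \|G_F\|_*\le(2Q)^z .$$

Let $f_F(w)=\min(w,p/\mu(F))$. Apart from the opening costs of the other directions, $\mathcal L_{i-1}(x)$ equals
$$\sum_{\operatorname{dir}(F)=i}\mu(F)\,\mathbf E\Bigl[\nu_F\Bigl(A_F^1+(1-x_F)G_F+\frac{p\,x_F}{\mu(F)}\Bigr)\Bigr]\ \ge\sum_{\operatorname{dir}(F)=i}\mu(F)\,\mathbf E\bigl[\nu_F\bigl(A_F^1+f_F(G_F)\bigr)\bigr].$$
Set $x'_F=\mathbf 1[G_F>p/\mu(F)]$ in direction $i$, and leave the other directions unchanged. The corresponding part of $\mathcal L_i(x')$ is then the last sum with $\nu_F$ replaced by $1$. The opening costs of the other directions are the same in both expressions.

It remains to bound the effect of this replacement. Let $B_F$ be the Bernstein polynomial of degree $T$ of $f_F$ on $[0,1]$. Since $f_F$ is $1$-Lipschitz, $|B_F-f_F|\le1/(2\sqrt T)$ there. Since $|f_F|\le1$,
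$$\|B_F(G_F)\|_*\le\bigl(\|G_F\|_*+\|1-G_F\|_*\bigr)^T\le\bigl(3(2Q)^z\bigr)^T\le Q^{2zT}.$$
Using $\mathbf E|\nu_F-1|\le2$ and Lemma 13,
$$\bigl|\mathbf E\bigl[(\nu_F-1)\bigl(A_F^1+f_F(G_F)\bigr)\bigr]\bigr|\le T^{-1/2}+2Q^{2zT}Q^{1-r/2^z}=T^{-1/2}+2/Q .$$
The weights $\mu(F)$ sum to $1$, so (2) follows. ∎

### B.4 From clusters to lines

For each $(u,y)\in\Omega$, create the data point
$$\sum_{i=1}^z\sqrt{c_i}\;e_{i,y_i},$$
where the vectors $e_{i,a}$, for $i\in[z]$ and $a\in Y$, are orthonormal. Each point has squared norm at most $2z$. Each $y$ occurs at most $|U|\le Q$ times.

Regard a cluster $S$ as a multiset in $Y^z$. Its cost about its mean is
$$\frac1{|S|}\sum_{y,y'\in S}\ \sum_{i:\,y_i\ne y'_i}c_i ,\tag{3}$$
where the outer sum is over ordered pairs.

**Lemma 15.** *Uniformly for $t\le2k$ and $\theta>0$, $\ v_t\ge\operatorname{FL}(\theta)-\theta t/k-\eta/6-o(1)$.*

*Proof.* For a line $\ell$ of direction $i$, put $w_\ell=2-c_i\in[0,1]$. If $y$ and $y'$ differ in at least two coordinates, the inner sum in (3) is at least $2$. If they differ in exactly one, it equals $2-w_\ell$ for their common line $\ell$. At most $Q|S|$ pairs have $y=y'$. Therefore $S$ costs at least
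$$2|S|-\sum_\ell w_\ell\frac{|S\cap\ell|^2}{|S|}-2Q .$$

Every point lies on $z$ lines. So the lines with $|S\cap\ell|\le|S|/Q$ contribute at most $z|S|/Q$ to the sum. There are at most $zQ$ other lines, and any two share at most $Q$ points. Their sizes $|S\cap\ell|$ thus add up to at most $|S|+z^2Q^3$.

Let $\ell_S$ maximize $w_\ell|S\cap\ell|$. It follows that $S$ costs at least
$$2|S|-w_{\ell_S}|S\cap\ell_S|-z|S|/Q-z^2Q^3-2Q .$$

Sum over the clusters of an optimal $t$-clustering, and let $\mathcal B$ be the set of the lines $\ell_S$. The first two terms add up to at least $N\,\mathbf E\,\psi_{\mathcal B}$. Since $|U|\ge Lk_0$, we have $N/k\ge Q^{r+1}$, so the other terms add up to $o(N)$. Now apply Lemma 14 with $|\mathcal B|\le t$. ∎

**Proof of Proposition 9.** Part 3 follows from Lemmas 12 and 15. The same lemmas give $v_t\ge H(\theta)-\theta t/k-\eta$ for every formula. Taking $\theta=g(t/k)$ for $t\le k$, and $\theta\to0$ for $t>k$, gives part 1.

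For part 2, let $l=\lfloor tL/k\rfloor$. If $l\ge1$, some $lk_0$ blocks of level $l$ cover $U$. Their $lk_0M\le t$ lines cover all data points, so (3) gives $v_t\le\varphi(l/L)$.

If $l=0$, choose two directions of level $L$ and group the points by their other $z-2$ coordinates. This uses at most $t_1$ clusters, and (3) gives $v_t\le2=\varphi(0)$.

In both cases, $\varphi(l/L)\le\varphi(t/k)+g(0)/L\le\varphi(t/k)+\eta$. ∎

**Proof of Theorem 4(2).** Apply Proposition 9 with an error $\eta_0$ much smaller than $\eta$ and $\delta$. A satisfiable formula gives an instance with profile $\varphi$ up to $\eta$, and with $v_k\le1+\eta_0$. An unsatisfiable one gives $v_k\ge W(\varphi)-\eta_0$, by part 3 with $\theta=\theta^*$.

Run the supposed algorithm for its promised number of steps and evaluate the cost of its output, if there is one. This decides satisfiability. ∎

### B.5 Proof of the main theorem

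It remains to prove Theorem 2(2). Put $s_0=2^{-1/\varepsilon}\le1/2$, and apply Proposition 9 to the profile
$$\varphi(s)=\bigl(s_0+(1-s_0)s\bigr)^{-\varepsilon}.$$
Denote its number of clusters by $k'$, and set
$$j_0=\Bigl\lfloor\frac{s_0k'}{1-s_0}\Bigr\rfloor,\qquad k=k'+j_0\le2k',\qquad P(j)=(k/j)^\varepsilon .$$
Then $j_0\le s_0k$, and $\varphi(s/k')=P(j_0+s-1)+o(1)$ uniformly for $1\le s\le k'$.

Replicate all points equally until their number $N$ is at least $k^4$. This does not change the values $v_s$. For $1\le i<j_0$, add an outlier $\sqrt{N\gamma_i}\,e'_i$ in a new coordinate, where $\gamma_i=P(i)-P(i+1)$. Call the resulting dataset $\mathcal X$.

**Lemma 16 (Padding).** *Uniformly for $j\le k$,*
$$\frac{\operatorname{opt}_j(\mathcal X)}N=\min\bigl\{v_s+P(t)-P(j_0):\ s\ge1,\ 1\le t\le j_0,\ s+t-1\le j\bigr\}+o(1).$$

*Proof.* For the upper bound, use $s$ centers for the original points and one for each of the first $t-1$ outliers. Each remaining outlier $i$ costs at most $N\gamma_i+2z$.

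For the lower bound, take any $j$-clustering. Call a cluster *large* if it has at least $\sqrt N$ points, and let $s\ge1$ be the number of large clusters. The small clusters hold at most $k\sqrt N$ points. Each original point among them can be served at cost at most $8z$ by the mean of the original points of a large cluster. So the cost in the original coordinates is at least $Nv_s-8zk\sqrt N$.

The $i$-th new coordinate costs $N\gamma_i(1-1/|S|)$, where $S$ is the cluster of outlier $i$. Compared with $\sum_iN\gamma_i$, the large clusters together save at most $\sqrt N\,P(1)\le k\sqrt N$. Each small cluster saves at most the largest $N\gamma_i$ among its outliers.

The $\gamma_i$ are decreasing, and there are at most $j-s$ small clusters. Hence the new coordinates cost at least $N(P(t)-P(j_0))-k\sqrt N$, where $t=\min(j_0,j-s+1)$. Finally, $k\sqrt N=o(N)$. ∎

**Satisfiable formulas.** By part 1 of Proposition 9 and the convexity of $P$, each term in the minimum is at least
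$$P(j_0+s-1)-P(j_0)+P(t)-\eta-o(1)\ \ge\ P(t+s-1)-\eta-o(1)\ \ge\ P(j)-\eta-o(1).$$
For the upper bound there are three ranges of $j$.

- If $j\le\sqrt{t_1k}$, take $s=1$ and $t=j$. Here $v_1\le2z=o(P(j))$.
- If $\sqrt{t_1k}<j<j_0+t_1$, take $s=t_1$ and $t=j-t_1+1$. Here $v_s\le2+\eta\le P(j_0)+\eta$ and $P(t)=(1+o(1))P(j)$.
- If $j\ge j_0+t_1$, take $t=j_0$ and $s=j-j_0$. Here $v_s\le P(j)+\eta+o(1)$.

Since $P(j)\ge1$, for large formulas we get
$$(1-2\eta)P(j)\le\operatorname{opt}_j(\mathcal X)/N\le(1+2\eta)P(j)\qquad(1\le j\le k).$$
So the two-sided law holds with slack $(1+2\eta)/(1-2\eta)$, and $\operatorname{opt}_k(\mathcal X)\le(1+2\eta)N$.

**Unsatisfiable formulas.** Put
$$G(x)=\varepsilon x^{-1-\varepsilon},\qquad J=\frac1{1+\varepsilon}\ge s_0,\qquad\theta=G(J)=\varepsilon\,\alpha(\varepsilon).$$
Apply part 3 of Proposition 9 with the parameter $(1-s_0)\theta$, and change variables from $[0,1]$ to $[s_0,1]$. For $s\le k$ this gives
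$$v_s\ge1+\int_{s_0}^1\Bigl(\min(G,\theta)+\theta\ln_+\frac G\theta\Bigr)dx-\frac{\theta s}k-\eta-o(1).$$
On $[1,j_0]$ we have $|P'|\ge G(s_0)/k\ge\theta/k$, so $P(t)-P(j_0)\ge\theta(j_0-t)/k$. By Lemma 16, up to an error $\eta+o(1)$, the value $\operatorname{opt}_k(\mathcal X)/N$ is at least
$$1+\int_J^1G\,dx+\theta\int_{s_0}^J\Bigl(1+(1+\varepsilon)\ln\frac Jx\Bigr)dx-\theta(1-s_0).$$
Evaluating the integrals gives
$$J^{-\varepsilon}+\theta J-\theta(1+\varepsilon)s_0\Bigl(1+\ln\frac J{s_0}\Bigr)=\alpha(\varepsilon)(1-\kappa_\varepsilon s_0)=\underline\alpha(\varepsilon).$$

**Conclusion.** Let $a<\underline\alpha(\varepsilon)$ and $\lambda>1$. Choose $\eta$ so small that
$$\frac{1+2\eta}{1-2\eta}\le\lambda\qquad\text{and}\qquad a(1+2\eta)<\underline\alpha(\varepsilon)-2\eta .$$
For a satisfiable formula, an algorithm with ratio $a$ under the two-sided law finds a solution of cost below $(\underline\alpha(\varepsilon)-2\eta)N$. For an unsatisfiable formula, no such solution exists. Such an algorithm therefore decides 3SAT in polynomial time. ∎
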